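# Pooled Weights Replace Permanents in Weighted Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted conformal prediction is valid even when every calibration point has its own distribution shift. In that generality, however, its weights are ratios of matrix permanents. The existing finite-sample theory of weighted exchangeable sequences requires individual sources to cover the whole sample space.

We show that the permanents can be replaced by inverse propensity weights with a pooled denominator, obtained by matrix scaling. Suppose the scaled matrix has largest entry $\delta$, a spectral gap, and mixing time $T=O(\log(en\delta))$. Then every pooled weight has relative error $O(\delta T)$, and this order is attained. No single source needs to cover the population, and the effective sample size $1/\delta$ only needs to grow faster than $\log n$. We obtain a permanent-free procedure that is valid for all weight functions, a coverage error of $O(1/n)$ under bounded overall overlap, and a finite de Finetti theorem that allows weights to vanish.

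## 1 Introduction

Calibration data often come from many sources, each of which sees a biased part of the population. Tibshirani et al. (2019) model this by giving observation $i$ a known weight function $\lambda_i$. Their prediction sets are valid for arbitrary weight functions. When all calibration points share one function, the method reduces to ordinary importance weighting. Otherwise it sums over all assignments of observations to sources.

Can the general method be reduced to importance weighting as well? Let $z_1,\dots,z_n$ be the observed values, let $\Lambda_{ix}=\lambda_i(z_x)$, and let $\Lambda^{ix}$ be $\Lambda$ without row $i$ and column $x$. The exact weights and the pooled weights are

$$M_{ix}=\frac{\Lambda_{ix}\operatorname{per}\Lambda^{ix}}{\operatorname{per}\Lambda},\qquad\qquad A_{ix}=\frac{\lambda_i(z_x)/\hat N_i}{\sum_{l=1}^n\lambda_l(z_x)/\hat N_l},\tag{1}$$

where the normalizers $\hat N_i>0$ make each row of $A$ sum to one. Computing permanents is #P-hard (Valiant, 1979), while $A$ is found by alternately normalizing rows and columns.

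We determine the worst-case order of the error in replacing $M$ by $A$ when $A$ has a spectral gap. The result has three useful features. First, it holds entry by entry for the observed data, so it applies to every symmetric score, including scores fitted to the calibration set. Second, it allows almost all entries of $\Lambda$ to be zero. Third, it comes with a computable error bound, which restores finite-sample validity without any overlap assumption. The same estimate addresses the call of Tang (2026) for finite de Finetti approximations under broader conditions.

## 2 Problem Setup

Let $\lambda_1,\dots,\lambda_n$ be nonnegative measurable functions on a standard Borel space, with $n\ge2$. The sequence $Z_1,\dots,Z_n$ is *weighted exchangeable* if its law is $\prod_i\lambda_i(z_i)\,\nu(dz)$ for a permutation-invariant measure $\nu$. The main example is an independent sample with $Z_i\sim P\circ\lambda_i$, where $(P\circ\lambda)(dz)\propto\lambda(z)P(dz)$. Neither $P$ nor the normalizing constants are known.

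Shuffle the data by an independent uniform permutation $\sigma$, writing $z_{\sigma(i)}=Z_i$. We call $z=(z_1,\dots,z_n)$ the *bag*. By the symmetry of $\nu$, the law of $\sigma$ given the bag is

$$\mu(\sigma)\propto\prod_i\Lambda_{i\sigma(i)}.$$

Thus $M_{ix}=\mu(\sigma(i)=x)$. Rescaling rows or columns of $\Lambda$ does not change $\mu$.

The test point is $Z_n$. Let $R_x$ be a nonconformity score computed from $z_x$ and the multiset of all values. Define

$$p^M=\sum_xM_{nx}\mathbf 1\{R_x\ge R_{\sigma(n)}\},\qquad p^A=\sum_xA_{nx}\mathbf 1\{R_x\ge R_{\sigma(n)}\}.$$

Neither depends on the shuffle. A prediction set contains the candidate test labels whose p-value exceeds $\alpha\in(0,1)$.

The matrix $A$ is the doubly stochastic scaling of $\Lambda$, which is unique when it exists (Sinkhorn and Knopp, 1967). With $J=\mathbf 1\mathbf 1^\top/n$, put

$$\delta=\max_{i,x}A_{ix},\qquad \rho=\|A-J\|_{\rm op},\qquad T=1+\frac{\log(en\delta)}{\log(1/\rho)}.$$

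Here $1/\delta\le n$ is an effective sample size, $\rho$ is the second singular value of $A$, and $T$ is the associated mixing-time scale. We take $T=1$ if $\rho=0$. If no scaling exists, we set $\rho=1$ and $p^A=1$. All statements concern the exact scaling.

Earlier theory uses the ratios $r_i=\inf\lambda_i/\sup\lambda_i$, which measure *individual* overlap. For independent data, we will instead use the following condition.

**Assumption 1 (Overall overlap).** The $Z_i\sim P_i=P\circ\lambda_i$ are independent. Write $\bar P=n^{-1}\sum_iP_i$ and $h_i=dP_i/d\bar P$. Then $h_i\le\kappa$ for all $i$, and the matrix $G_{il}=n^{-1}\int h_ih_l\,d\bar P$ has second eigenvalue at most $1-\gamma$, where $\gamma>0$.

**Example 1.** Let the covariate be uniform on the circle $\mathbb R/\mathbb Z$, and let $n$ be a multiple of $10$. Source $i$ sees only the arc $[i/n,\ i/n+1/10)$. Every $r_i$ is zero, and most pairs of sources have disjoint supports. Yet $\kappa=10$, and the second eigenvalue of the circulant matrix $G$ tends to $(10\sin(\pi/10)/\pi)^2<0.97$.

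### 2.1 Related Work

Pooled denominators go back to Vardi (1985), whose biased-sampling estimator is $A$, and to Veach and Guibas (1995). Guo, Karimireddy and Jordan (2024) use them in multi-site causal inference to replace individual overlap by overall overlap. In Proposition 3 we use the same cancellation of the denominator upon summing over sources.

Prinster et al. (2024) discuss the factorial cost of general conformal weights. Plassier et al. (2023) avoid it under label shift by subsampling. Permanents admit a randomized approximation scheme with a high polynomial running time (Jerrum et al., 2004). Markov chain tests (Besag and Clifford, 1989) give valid randomized p-values, whose accuracy depends on mixing over permutations. These methods do not bound the error of (1).

Barber et al. (2024) prove an infinite weighted de Finetti theorem when $\sum_ir_i=\infty$. Tang (2026, Theorem 4.1) bounds the finite approximation error for the first $k$ coordinates by

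$$\frac{k(k-1)}{2\,\min_{i\le k}r_i\,\sum_{i>k}r_i}.\tag{2}$$

This bound is vacuous in Example 1.

Beichl and Sullivan (1999) use $A$ as a heuristic for $M$. McCullagh (2014) gives a determinantal approximation to the permanent with relative error $O(1/n)$, in a dense regime with entries of order $1/n$. Harchaoui et al. (2024) study large-sample limits of permanent-weighted couplings.

Closest to our proof, Granet and Joos (2024) show that all edges of a regular robust expander of linear degree are asymptotically equally likely to lie in a random perfect matching. We use their idea of counting alternating paths with a random walk. A related identity for doubly stochastic matrices appears in Niazadeh et al. (2021). Our contributions are the estimate for arbitrary weights down to logarithmic degree, its sharp order, and its statistical consequences.

## 3 Pooled Conformal Weights

### 3.1 The approximation theorem

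For sets $I,S\subset[n]$ of equal size, let $\Phi(I,S)$ be the permanent of $A$ after deleting rows $I$ and columns $S$. Write $I+i$ for $I\cup\{i\}$. Then

$$M_{ix}=A_{ix}\,\Phi(\{i\},\{x\})/\Phi(\emptyset,\emptyset).$$

We begin with a bound whose constants are explicit. For $\rho<1$, let $L$ be the least integer with $L\ge5$ and $\rho^{L-4}\le1/n$. Set

$$\varepsilon_k=(k+L)\Big(\frac Ln+\frac{6\delta}{1-\rho}\Big).$$

**Proposition 1 (Computable bound).** If $\varepsilon_k<1$, then for all $|I|=|S|=k$, $i\notin I$ and $x\notin S$, we have $\Phi(I,S)>0$ and

$$1-\varepsilon_k\le\frac{\Phi(I+i,S+x)}{\Phi(I,S)}\le\frac1{1-\varepsilon_k}.$$

For dense matrices this loses logarithmic factors. The main theorem removes them.

**Theorem 2 (Sharp bound).** For every $\gamma>0$ there are $c,C>0$ with the following property. Suppose $\rho\le1-\gamma$, $k^2\delta\le1$ and $\delta(k+T)\le c$. Then, for all $I,S,i,x$ as above,

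$$\Big|\log\frac{\Phi(I+i,S+x)}{\Phi(I,S)}\Big|\le C\delta(k+T).$$

In particular, if $\delta T\le c$, then

$$e^{-C\delta T}A_{ix}\le M_{ix}\le e^{C\delta T}A_{ix}\qquad\text{for all }i,x.$$

For example, each edge of a $d$-regular bipartite expander lies in a uniform perfect matching with probability $(1+O(\log n/d))/d$, once $d\gg\log n$.

The reason for pooling is as follows. To move source $i$ from value $x$ to value $y$, we must displace the owner of $y$, then the owner of its new value, and so on until some source takes $x$. These displacements form a random walk. The pooled denominator makes its stationary distribution uniform *for every assignment* $\sigma$. After mixing, moves in the two directions therefore have almost equal weight. The discrepancy comes from self-intersections, which occur at rate about $\delta$ per step.

### 3.2 Coverage

**Algorithm 1 (Pooled conformal p-value).**

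1. Scale $\Lambda$ to obtain $A$, and compute $\delta$ and $\rho$.
2. If $\rho=1$ or $\varepsilon_0\ge1$, return $\hat p=1$.
3. Otherwise return $\hat p=\min\{1,\ p^A/(1-\varepsilon_0)\}$.

Under covariate shift, $\Lambda$ does not involve the labels. One scaling and one singular value computation then serve all candidate labels.

The next result shows that Assumption 1 is inherited by the sample.

**Proposition 3 (From population to sample).** Suppose Assumption 1 holds and $n\ge C\kappa\log n\,\log^4(e\kappa)$, for a sufficiently large $C=C(\gamma)$. With probability at least $1-n^{-2}$, the scaling exists, $\delta\le2\kappa/n$, and $\rho\le1-\gamma/4$.

**Theorem 4 (Coverage).**

(a) For every weighted exchangeable sequence, $\mathbb P(\hat p\le\alpha)\le\alpha$. Whenever $\rho<1$ and $\varepsilon_0<1$,
$$p^M\le\hat p\le(1-\varepsilon_0)^{-2}p^M.$$

(b) Under the conditions of Proposition 3, $\varepsilon_0=O((\kappa+\log n)\log n/n)$ with probability at least $1-n^{-2}$. The uncorrected p-value satisfies
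$$\mathbb P(p^A\le\alpha)\le\alpha\Big(1+\frac{C\kappa\log(e\kappa)}n\Big)+n^{-2}.$$
If the scores are almost surely distinct, then also $\mathbb P(p^A\le\alpha)\ge\alpha-C\kappa\log(e\kappa)/n$. The constants depend only on $\gamma$.

In Example 1 the coverage error is $O(1/n)$, as for exchangeable data. This holds although $n$ normalizers are estimated from $n$ observations.

## 4 A Finite de Finetti Theorem

Let $\hat P$ put mass $(\sum_l\lambda_l(z_x)/\hat N_l)^{-1}$ at each $z_x$. Then $\hat P\circ\lambda_i$ is the distribution given by row $i$ of $A$. If no scaling exists, let $\hat P$ be the empirical measure.

**Theorem 5.** Fix $\gamma>0$, and let $\mathcal G=\{\rho\le1-\gamma\}$. For every weighted exchangeable sequence and every set $I$ of $k\ge1$ indices,

$$d_{\rm TV}\Big(\mathrm{Law}(Z_I),\ \mathbb E\bigotimes_{i\in I}\hat P\circ\lambda_i\Big)\le\mathbb P(\mathcal G^c)+C(\gamma)\,\mathbb E\big[k\delta(k+T);\,\mathcal G\big].$$

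The same mixing distribution works for every $I$. If the bags have a uniform gap and bounded $n\delta$, the error is $O(k^2/n)$. This order is optimal already for exchangeable sequences (Diaconis and Freedman, 1980).

Uniform individual overlap is a special case. If all $r_i\ge r>0$, then $A_{ix}A_{jy}\ge r^2A_{iy}A_{jx}$. Summing this inequality and its reverse form over $j,y$ gives $r^2\le nA_{ix}\le r^{-2}$, and hence $\rho\le1-r^2$. Theorem 5 also applies when every $r_i$ is zero. It does not dominate (2) in all cases, since (2) can use a few sources that each cover everything.

## 5 Lower Bounds

One might expect a large effective sample size and a spectral gap to suffice, whatever the value of $n$. The following exactly solvable family shows that the factor $T$ is necessary.

**Theorem 6.** For all integers $d\ge16$ and $h\ge0$, there is a doubly stochastic matrix $A$ of order $n\le(2d^2)^{h+1}$ with

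$$\delta\le1/d,\qquad\rho\le2/\sqrt d,\qquad T\le10(h+1),$$

and a column $x$ such that

$$\frac{M_{nx}}{1-M_{nx}}=\Big(1+\frac1{2d-2}\Big)^{h+1}\frac{A_{nx}}{1-A_{nx}}.\tag{3}$$

Consequently,

$$\frac{M_{nx}}{A_{nx}}-1\ge\frac12\min\Big\{1,\frac{h+1}{2d}\Big\}\ge\frac{\min\{1,\delta T\}}{40}.$$

Thus Theorem 2 with $k=0$ is sharp as a function of $\delta$ and $T$. The example also affects coverage. Take $\lambda_i(y)=A_{iy}$, draw $Z$ from $\mu$, and give score one to $x$ and zero to all other values. As $h\to\infty$, the event $p^A\le1/d$ has probability tending to one. Some correction is therefore needed for unconditional validity.

Small entries alone are not enough either. Take two blocks of $m$ columns, each with $m-1$ rows uniform on it. Add two rows, uniform within blocks, with block masses $(2/3,1/3)$ and $(1/3,2/3)$. Then $\delta=1/m$. The two added rows must occupy different blocks, so $M$ gives mass $4/5$ where $A$ gives $2/3$.

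## 6 Conclusion

Under overall overlap, conformal prediction with arbitrarily many shifts reduces to importance weighting with a pooled denominator. For a fixed spectral gap, the worst-case relative error has order $\delta T$, and an explicit bound turns the approximation into a valid procedure. We have not optimized the dependence on the gap. It would also be useful to allow a few poorly covered observations far from the test distribution.

## A Proofs

### A.1 Preliminaries

For any permutation $\sigma$, define a transition matrix on columns by

$$B_\sigma(v,v')=A_{\sigma^{-1}(v),v'}.$$

This is $A$ with its rows permuted. It is doubly stochastic, and $\|B_\sigma-J\|_{\rm op}=\rho$.

**Lemma A.1.** For every $\sigma$ and $s\ge1$, the entries of $B_\sigma^s$ are at most $\delta$, and

$$|B_\sigma^s(v,v')-1/n|\le\delta\rho^{(s-2)_+}.$$

*Proof.* Each entry of $B_\sigma^s$ is an average of entries of $B_\sigma$. This gives the first claim. The second claim for $s=1$ follows from $1/n\le\delta$. For $s\ge2$, write $B_\sigma^s-J=(B_\sigma-J)^s$. Every row and column of $B_\sigma-J$ has Euclidean norm at most $\sqrt\delta$. Apply this to the first and last factors, and the operator norm bound to the others. ∎

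Fix $I,S$ of size $k$, a bijection from $I$ to $S$, and $i\notin I$. For $x\notin S$, let $\Omega_x$ be the set of permutations that extend this bijection and send $i$ to $x$. Put

$$\mathrm{wt}(\sigma)=\prod_{l\notin I+i}A_{l\sigma(l)},\qquad\text{so that}\qquad\sum_{\sigma\in\Omega_x}\mathrm{wt}(\sigma)=\Phi(I+i,S+x).$$

Let $x\ne y$ lie outside $S$. The *mass* of a path $y=v_0,v_1,\dots,v_L=x$ is $n\prod_{s=1}^LB_\sigma(v_{s-1},v_s)$. Call the path *good* if its vertices are distinct and avoid $S$. Let $F_\sigma(y,x)$ be the total mass of good paths.

**Lemma A.2 (Switching).**

$$\sum_{\sigma\in\Omega_x}\mathrm{wt}(\sigma)F_\sigma(y,x)=\sum_{\sigma\in\Omega_y}\mathrm{wt}(\sigma)F_\sigma(x,y).$$

*Proof.* Take $\sigma\in\Omega_x$ and a good path from $y$ to $x$. The rows $l_s=\sigma^{-1}(v_{s-1})$, $1\le s\le L$, are distinct and lie outside $I+i$. Define $\sigma'\in\Omega_y$ by $\sigma'(l_s)=v_s$ and $\sigma'(i)=y$, leaving the other rows unchanged.

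The reversed path is good, and applying the same operation to it recovers $\sigma$. This gives a bijection between the terms on the two sides. Corresponding terms are equal, because $B_{\sigma'}(v_s,v_{s-1})=A_{l_sv_{s-1}}$ and

$$\mathrm{wt}(\sigma)\prod_sA_{l_sv_s}=\mathrm{wt}(\sigma')\prod_sA_{l_sv_{s-1}}.\qquad∎$$

### A.2 Proof of Proposition 1

By Lemma A.1 and the choice of $L$, the total mass of all paths from $y$ to $x$ lies in $[1-\delta,1+\delta]$.

Put $u_s=1/n+\delta\rho^{(s-2)_+}$. Since $\varepsilon_k<1$ implies $L\delta\le1$,

$$n\sum_{s=1}^{L-1}u_su_{L-s}\le\frac{L-1}n+2\delta\Big(1+\frac1{1-\rho}\Big)+nL\delta^2\rho^{L-4}\le\frac{L-1}n+\frac{5\delta}{1-\rho}.\tag{4}$$

Paths that visit a given element of $S$ at time $s$ have mass at most $nu_su_{L-s}$. Paths with $v_t=v_{t+s}$ have mass

$$n\sum_vB_\sigma^t(y,v)\,B_\sigma^s(v,v)\,B_\sigma^{L-t-s}(v,x)\le nu_sB_\sigma^{L-s}(y,x)\le nu_su_{L-s}.$$

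Here $1\le s\le L-1$, because $x\ne y$, and there are at most $L$ choices of $t$. Set $\beta=(k+L)(L/n+5\delta/(1-\rho))$. A union bound gives

$$1-\delta-\beta\le F_\sigma(y,x)\le1+\delta\qquad\text{for every }\sigma.$$

Lemma A.2 now implies that, for all $x,y\notin S$,

$$\Phi(I+i,S+x)\ge(1-2\delta-\beta)\,\Phi(I+i,S+y).$$

Expanding the permanent along row $i$ gives

$$\Phi(I,S)=\sum_{y\notin S}A_{iy}\Phi(I+i,S+y),\qquad 1-k\delta\le\sum_{y\notin S}A_{iy}\le1.\tag{5}$$

Since $(k+2)\delta+\beta\le\varepsilon_k$, each of $\Phi(I,S)$ and $\Phi(I+i,S+x)$ is at least $1-\varepsilon_k$ times the other. Positivity follows by induction on $k$, since a doubly stochastic matrix has positive permanent. ∎

### A.3 Proof of Theorem 2

Implicit constants depend only on $\gamma$. Put $\chi=n\delta\ge1$ and $K=k+1$.

If $\chi\ge n^{1/100}$, then $L=O(T)$ and $L=O(\log(e\chi))$. The latter gives $L/n=O(\delta)$. Hence $\varepsilon_k=O(\delta(k+T))$, and Proposition 1 proves the claim.

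Now suppose $\chi<n^{1/100}$. Since $1/n\le\delta\le c$, we may assume that $n$ is large. We have $L=O(\log n)$ and $K\le2\sqrt n$. Therefore

$$K^2L^5\chi^6/n^2=O(K\delta),\qquad L\varepsilon_{k+L}=O(KL^3\chi/n)=o(1).\tag{6}$$

The first estimate absorbs all second-order terms below.

**Step 1: expand the mass of good paths.** A path from $y$ to $x$ fails to be good exactly when one of the following occurs:

- a *loop* $v_s=v_t$, with $0\le s<t\le L-1$;
- a *hit* $v_s=w$, with $1\le s\le L-1$ and $w\in S+x$.

There are at most $2KL^2$ such events. We claim that, for every $\sigma$,

$$\text{one event has mass}\le\chi^3/n,\qquad\text{two distinct events jointly have mass}\le\chi^5/n^2.\tag{7}$$

Mark the $j$ interior times involved, so that $j\le2$ for one event and $j\le4$ for two. Summing over the unmarked vertices leaves $j+1$ entries of positive powers of $B_\sigma$, each at most $\delta$. One event leaves $n^{j-1}$ choices for the marked vertices. Two distinct events either assign different values to the same vertex, which is impossible, or leave at most $n^{j-2}$ choices. Multiplying by $n\delta^{j+1}$ proves (7). The same argument applies to hits on any set that does not contain $y$.

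Let $\ell_\sigma(y,x)\le L^2\chi^3/n$ be the sum of the masses of the loop events. By Lemma A.1 and the calculation in (4), the masses of the hit events sum to $K(L-1)/n+O(K\delta)$. The Bonferroni inequalities, together with (6) and (7), give

$$F_\sigma(y,x)=1-\ell_\sigma(y,x)-K(L-1)/n+O(K\delta).\tag{8}$$

**Step 2: remove the conditioning from the loop term.** Let $\mu_x$ be the law on $\Omega_x$ proportional to $\mathrm{wt}$. It is well defined by Proposition 1. Put $\ell(y,x)=\mathbb E_\mu\ell_\sigma(y,x)$, which does not depend on $I$, $S$ or $i$. We claim that

$$\mathbb E_{\mu_x}\ell_\sigma(y,x)=\ell(y,x)+O(K\delta).\tag{9}$$

Expand $\ell_\sigma$ as a sum over loop events, paths, and injections $l:V\to[n]$, where $V=\{v_0,\dots,v_{L-1}\}$. Each term is

$$n\prod_{s=1}^LA_{l(v_{s-1}),v_s}\cdot\mathbf 1\{\sigma(l(v))=v\text{ for all }v\in V\}.$$

Call a term *clean* if $V$ avoids $S+x$ and $l(V)$ avoids $I+i$. For a clean term, the expectations of the indicator under $\mu$ and $\mu_x$ equal $\prod_{v\in V}A_{l(v)v}$ multiplied, respectively, by

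$$\frac{\Phi(l(V),V)}{\Phi(\emptyset,\emptyset)}\qquad\text{and}\qquad\frac{\Phi((I+i)\cup l(V),\,(S+x)\cup V)}{\Phi(I+i,S+x)}.$$

Both ratios are $1+O(L\varepsilon_{k+L})$, by at most $L$ applications of Proposition 1. All terms are nonnegative. The clean contributions to the two expectations therefore differ by $O(KL^5\chi^4/n^2)$.

A nonzero term that is not clean has $V$ meeting the set $W=(S+x)\cup\sigma(I+i)$, which has at most $2K$ elements. If $y\notin W$, then (7) bounds the total of these terms by $O(KL^3\chi^5/n^2)$.

Under $\mu_x$ we always have $y\notin W$. Under $\mu$, the probability that $y\in W$ is $\sum_{l\in I+i}M_{ly}\le2K\delta$, by Proposition 1. This event contributes at most $2K\delta L^2\chi^3/n$. Now (6) proves (9).

Insert (8) and (9) into Lemma A.2 and take logarithms. The terms $K(L-1)/n$ cancel, and (6) bounds the quadratic remainders. With $\Delta(x,y)=\ell(y,x)-\ell(x,y)$ and $\Delta(x,x)=0$, we obtain

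$$\log\frac{\Phi(I+i,S+x)}{\Phi(I+i,S+y)}=\Delta(x,y)+O(K\delta).\tag{10}$$

**Step 3: bound $\Delta$.** Write $\pi_{ix}=\Phi(\{i\},\{x\})/\Phi(\emptyset,\emptyset)$, $f_i=\log\pi_{i1}$ and $g_x=\Delta(x,1)$. Equation (10) with $k=0$ gives

$$\log\pi_{ix}=f_i+g_x+O(\delta).$$

By Proposition 1, $\pi_{ix}-1=\log\pi_{ix}+O(\varepsilon_0^2)$, and $\varepsilon_0^2=O(\delta)$. Both $A$ and $M=(A_{ix}\pi_{ix})$ are doubly stochastic. Comparing their row and column sums yields

$$\|f+Ag\|_\infty+\|g+A^\top f\|_\infty=O(\delta).$$

Thus $\zeta=g-A^\top Ag$ satisfies $\|\zeta\|_\infty=O(\delta)$, and

$$g-Jg=\sum_{s\ge0}\big((A^\top A)^s-J\big)\zeta.$$

As in Lemma A.1, the entries of $(A^\top A)^s-J$ have absolute value at most $\delta\rho^{2s-2}$ for $s\ge1$. Its operator norm on $\ell_\infty$ is therefore at most $\min\{2,\chi\rho^{2s-2}\}$. These bounds sum to $O(T)$, so $\|g-Jg\|_\infty=O(\delta T)$.

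Using (10) with $k=0$ once more, $\Delta(x,y)=g_x-g_y+O(\delta)=O(\delta T)$. The left side of (10) is consequently $O(\delta(k+T))$. The row expansion (5) completes the proof. ∎

### A.4 Proof of Proposition 3

Let $H_{ij}=h_i(Z_j)/n$. Up to the order of its columns, $H$ is a row and column rescaling of $\Lambda$. Its columns sum to one, and its entries are at most $\kappa/n$. Its row sums $m_i$ satisfy

$$\mathbb Em_i=\frac1n\sum_j\int h_i\,dP_j=\int h_i\,d\bar P=1.$$

Likewise, $HH^\top=\sum_jH_{\cdot j}H_{\cdot j}^\top$ has mean $G$. Its summands are independent and positive semidefinite, with norms at most $\kappa/n$. The matrix $G$ is doubly stochastic, so $\|G\|_{\rm op}=1$.

We use the matrix Bernstein inequality (Tropp, 2012). For independent centered symmetric $q\times q$ matrices with $\|X_j\|\le b$ and $\|\sum_j\mathbb EX_j^2\|\le v$,

$$\mathbb P\Big(\big\|\textstyle\sum_jX_j\big\|\ge\xi\Big)\le2q\exp\Big(-\frac{\xi^2}{2v+2b\xi/3}\Big).$$

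Apply this to each $m_i$ and to $HH^\top$, with $b=v=\kappa/n$. For an absolute constant $C_0$, with probability at least $1-n^{-2}$,

$$\|m-\mathbf 1\|_\infty\le\xi,\qquad\|HH^\top-G\|_{\rm op}\le\xi,\qquad\xi=C_0\sqrt{\kappa\log n/n}.$$

We work on this event. By the sample size condition, $\xi\log^2(e\kappa)$ is as small as we require.

The matrix $W=\operatorname{diag}(m)^{-1}HH^\top$ is stochastic and reversible with respect to $m/n$. Its entries are at most $\kappa/n$. Its eigenvalues are nonnegative, and the second is at most $(1-\gamma+\xi)/(1-\xi)\le1-\gamma/2$. Hence, if $f$ has mean zero under $m/n$ and $s\ge1$,

$$\|W^sf\|_\infty\le2\kappa\|W^{s-1}f\|_{L^2(m/n)}\le2\kappa(1-\gamma/2)^{s-1}\|f\|_\infty.$$

We also have $\|W^sf\|_\infty\le\|f\|_\infty$.

Let $\mathcal L=\operatorname{diag}(m)-HH^\top$. For a vector $v$ whose entries sum to zero, define $\Gamma v=\sum_{s\ge0}W^s\operatorname{diag}(m)^{-1}v$. Then $\mathcal L\Gamma v=v$ and $\|\Gamma v\|_\infty\le t\|v\|_\infty$, where $1\le t=O(\log(e\kappa))$.

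For $w\in\mathbb R^n$, consider the matrix

$$A(w)_{ij}=\frac{e^{w_i}H_{ij}}{\sum_le^{w_l}H_{lj}},$$

whose columns sum to one. For $\|w\|_\infty\le1$, Taylor's theorem gives its vector of row sums as $m+\mathcal Lw+E(w)$, with $\|E(w)\|_\infty\le C_1\|w\|_\infty^2$ for an absolute constant $C_1\ge1$. The entries of $E(w)$ and of $m-\mathbf 1$ each sum to zero.

If $4C_1t^2\xi\le1$, the continuous map $w\mapsto-\Gamma(m-\mathbf 1+E(w))$ sends the cube $\|w\|_\infty\le2t\xi$ into itself. Brouwer's theorem gives a fixed point, at which all row sums equal one. Thus $A(w)$ is the doubly stochastic scaling.

Its row and column factors are each at most $e^{2t\xi}$. Therefore

$$\delta\le e^{4t\xi}\kappa/n\le2\kappa/n,\qquad\rho\le e^{4t\xi}\sqrt{1-\gamma+\xi}\le1-\gamma/4.\qquad∎$$

### A.5 Proof of Theorem 4

Condition on the bag. For a probability vector $q$, let

$$\mathcal R(q)=\Big\{x:\sum_yq_y\mathbf 1\{R_y\ge R_x\}\le\alpha\Big\}.$$

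This set has $q$-mass at most $\alpha$. If the scores are distinct, its $q$-mass is at least $\alpha-\max_xq_x$.

Since $\sigma(n)$ has law $M_{n\cdot}$, we obtain $\mathbb P(p^M\le\alpha)\le\alpha$. Proposition 1 gives $(1-\varepsilon_0)p^A\le p^M\le p^A/(1-\varepsilon_0)$ whenever it applies. Otherwise $\hat p=1$. In both cases $\hat p\ge p^M$, and (a) follows.

On the event of Proposition 3, we have $L=O(\log n)$ and $\delta T=O(\kappa\log(e\kappa)/n)$. This gives the bound on $\varepsilon_0$. The conditional probability that $p^A\le\alpha$ is the $M_{n\cdot}$-mass of $\mathcal R(A_{n\cdot})$. By Theorem 2, it is at most $e^{C\delta T}\alpha$. For distinct scores it is at least $e^{-C\delta T}(\alpha-\delta)$. Averaging over the bag proves (b). ∎

### A.6 Proof of Theorem 5

Condition on a bag in $\mathcal G$. We may assume that $k\delta(k+T)\le\min\{c,1\}$, since otherwise the bound is trivial after enlarging $C$. For distinct columns $(x_i)_{i\in I}$ forming a set $S$, applying Theorem 2 $k$ times gives

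$$\mu(\sigma(i)=x_i\text{ for all }i\in I)=\frac{\Phi(I,S)}{\Phi(\emptyset,\emptyset)}\prod_{i\in I}A_{ix_i}\le e^{Ck\delta(k+T)}\prod_{i\in I}A_{ix_i}.$$

For repeated columns the probability is zero. If probability measures satisfy $Q\le e^\eta Q'$, then $d_{\rm TV}(Q,Q')\le1-e^{-\eta}\le\eta$. Map columns to their values and average over the bag. ∎

### A.7 Proof of Theorem 6

**Construction.** Put

$$a=\frac{d-1}{2d^2-1},\qquad b=\frac{2d-1}{2d^2-1},\qquad\theta=\frac{1-a}{1-b}=1+\frac1{2d-2}.$$

Then $a<b\le1/d$, $\ 2da+b=1$ and $a+db=1$.

Build a tree of alternating columns and rows, starting from a column $x$. Each internal column has $2d$ child rows, joined by entries $a$. Each of these rows has $d$ child columns, joined by entries $b$. Stop after $h$ generations of columns below $x$.

Join the test row to $x$ by an entry $b$, and to $2d$ further leaf columns by entries $a$. All rows and all internal columns now sum to one. Let $v_y$ be one minus the sum of column $y$. It equals $1-b$ at the leaves of the subtree of $x$, and $1-a$ at the additional leaves.

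The total $U=\sum_yv_y$ is the number of columns minus the number of rows. It is an integer, and $U\ge2d(1-a)\ge d$. Add $U$ identical rows with entries $v_y/U$. The result is doubly stochastic, with $\delta\le1/d$ and

$$n=2d+\sum_{s=0}^h(2d^2)^s\le(2d^2)^{h+1}.$$

Label the test row $n$.

**Spectral bound.** The tree part of $A$ is the sum of two matrices. One consists of disjoint stars centered at rows, and the other of disjoint stars centered at columns. Each has operator norm at most $d^{-1/2}$. The added rows form a matrix of rank one, so $\rho\le2/\sqrt d$.

For $d\ge16$, we have $\log(1/\rho)\ge\frac14\log d$ and $\log(en\delta)\le\log n\le\frac94(h+1)\log d$. Hence $T\le10(h+1)$.

**Exact marginals.** A perfect matching assigns each tree row to an adjacent column. The remaining $U$ columns contribute $U!\,U^{-U}\prod v_y$. Up to a constant, we may therefore count matchings that cover the tree rows, giving weight $v_y$ to each unmatched column $y$.

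For a column $y$, let $Q_y$ be the total weight in its subtree with $y$ deleted, divided by the total weight with $y$ present. At a leaf, $Q_y=1/v_y$.

An internal column has $v_y=0$, so when present it must be taken by one of its $2d$ child rows. Let $Q'$ be the common ratio at the columns one generation below. Relative to the product of the total weights of its child subtrees, a child row contributes $a$ if it takes $y$, and $dbQ'$ otherwise. Hence

$$\frac1{Q_y}=\frac{2da}{dbQ'},\qquad\text{that is,}\qquad Q_y=\theta Q'.$$

It follows that $Q_x=\theta^h/(1-b)$. The odds that the test row takes $x$ are

$$\frac{bQ_x}{2da/(1-a)}=\theta^{h+1}\frac b{1-b},$$

which proves (3).

Finally, put $\tau=\theta^{h+1}-1$, so that $\tau\ge(h+1)/(2d)\ge\delta T/20$. Since $b\le1/16$,

$$\frac{M_{nx}}{A_{nx}}-1=\frac{(1-b)\tau}{1+b\tau}\ge\frac12\min\{1,\tau\}.\qquad∎$$
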